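# The Narrowest State Constraints for Parabolic Systems with Dirichlet Controls and Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how narrow a pointwise state constraint can be if a Dirichlet boundary control must maintain it in the whole domain, for all time, against every distributed disturbance $|w|\le1$. The equation is $y_t+Ay=w$ in a smooth bounded domain $\Omega\subset\mathbf R^N$, with $A$ symmetric elliptic and without lower order terms. If $\tau_0$ is the maximum of the torsion function, the best bound for a control fixed in advance is $|y|\le\tau_0$, and no control can guarantee less than $\tau_0/2$. For $N\ge2$ and zero initial state, we prove an explicit bound in terms of $|\Omega|$ for the spatially constant control that keeps the mean of the state at zero. For the planar heat equation this bound is $|\Omega|/8\pi$, and discs are the only domains in which it cannot be improved. For the heat equation in intervals and discs, nonanticipative strategies attain $\tau_0/2$. In a ball with radial disturbances, this value is attainable if and only if $N\le4$. In these cases of attainment we determine exactly which state, control and disturbance bounds are compatible, provided the initial state may be chosen.

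**Keywords:** Parabolic equations, Dirichlet boundary controls, uncertain disturbances, state constraints, torsion function, symmetrization.

## 1 Introduction

Mordukhovich and Zhang [13] studied minimax control of a parabolic system whose state, distributed disturbance and Dirichlet control are confined to intervals $[a,b]$, $[c,d]$ and $[\mu,\nu]$. They assume that these constraints are compatible. In particular, their qualification condition (CQ2) postulates a control that keeps the state strictly inside $[a,b]$ under the worst disturbance. We ask *for which intervals every disturbance can be answered*, and whether the controller needs to know the disturbance in advance.

The difficulty is that the constraint holds up to the boundary. A control that lowers the state at the hottest point pushes it towards the opposite bound near the boundary, and it reaches the interior only after a delay. For $|w|\le1$, constant disturbances show that the bound $\tau_0$ of the uncontrolled system can at best be halved. It is not clear that this can be done against disturbances varying in space and time.

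We obtain three main results.

1. For $N\ge2$ and zero initial state, keeping $\int_\Omega y\,dx=0$ by a spatially constant control gives
$$|y|\le\frac1{2N\beta_0}\Big(\frac{|\Omega|}{2\omega_N}\Big)^{2/N},$$
where $\beta_0$ is the ellipticity constant. No smaller constant works in all domains for such controls. For the planar heat equation, discs are the only domains in which no strategy improves the bound.
2. For the heat equation, nonanticipative strategies achieve the halving in intervals and discs against all disturbances, and in balls of dimension 3 and 4 against radial disturbances. In these cases the two constant disturbances $c$ and $d$ decide whether the three intervals are compatible for a suitable initial state.
3. For the heat equation in balls of dimension $N\ge5$, halving is impossible. This is so even if the disturbance depends only on time and is known in advance.

The exact value for nonradial disturbances in dimensions 3 and 4 is left open.

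The closest control results are those of Mordukhovich and Shvartsman [12] and Mordukhovich [11]. They design suboptimal regulators for spatially constant disturbances, with the state constrained at one observation point. Our problem is one of peak-to-peak optimization, for which see Dahleh and Pearson [6] in finite dimensions. Karafyllis and Krstic [8] obtain sharp gains for one-dimensional parabolic equations with boundary disturbances. We know of no earlier exact value for the problem considered here.

Section 2 sets up the problem. Section 3 gives the lower bounds, including an obstruction involving the first Dirichlet eigenvalue.

Section 4 treats general domains. It uses the level set method of Talenti [16] and Bandle [2], and time discretization as in Vázquez [18]. For zero boundary values that method gives the bound above with $\omega_N$ in place of $2\omega_N$. Bramanti [3] applied symmetrization to parabolic Neumann problems, and diffusion with prescribed mass is studied in [5]. The stationary counterparts of our question are best uniform harmonic approximation, see Khavinson [9], and its dual, the clamped 1-biharmonic eigenvalue problem. Parini, Ruf and Tarsi [14] studied bounds of Faber–Krahn type for the latter, and we claim no novelty for the stationary consequences of our estimates.

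Section 5 treats intervals and balls. For the interval we use a point sensor law, related to the thermostat model of Guidotti and Merino [7]. For balls we use a weighted mass balance and Kruzhkov's doubling of the space variable; see Andrews and Clutterbuck [1]. Section 6 returns to general intervals $[a,b]$, $[c,d]$, $[\mu,\nu]$.

We write $|E|$ for Lebesgue measure, $\omega_N$ for the volume of the unit ball, $\bar\varphi$ for the mean of $\varphi$ over $\Omega$, and $s^+=\max\{s,0\}$.

## 2 Problem Formulation

Consider the system
$$
y_t+Ay=w\ \text{ in }Q:=(0,\infty)\times\Omega,\qquad y(0)=y_0,\qquad y=u\ \text{ on }\Sigma:=(0,\infty)\times\Gamma, \tag{2.1}
$$
and the constraints
$$
a\le y\le b,\qquad c\le w\le d,\qquad \mu\le u\le\nu\quad\text{a.e.}, \tag{2.2}
$$
where all three intervals contain $0$. The standing hypotheses are:

**(H1)** $\Omega\subset\mathbf R^N$ is bounded, open and connected, with $C^\infty$ boundary $\Gamma$.

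**(H2)** $A=-\sum\partial_i(a_{ij}\partial_j)$, where $a_{ij}=a_{ji}\in C^\infty(\overline\Omega)$ and $(a_{ij})\ge\beta_0I$ with $\beta_0>0$.

This is the system of [13] with $B=I$, $f=0$ and $a_0=0$, on an unlimited time interval.

All data are measurable and bounded on bounded time intervals. Let $S(t)$ be the Dirichlet semigroup generated by $-A$, and let $D$ be the $A$-harmonic extension of boundary values. As in [13], a *trajectory* is the mild solution
$$
y(t)=S(t)y_0+(Gw)(t)+(\mathcal Lu)(t),
$$
$$
(Gw)(t):=\int_0^tS(t-s)w(s)\,ds,\qquad(\mathcal Lu)(t):=A\int_0^tS(t-s)Du(s)\,ds .
$$

We use the following standard properties. Trajectories are continuous in $Q$ and belong to $C([0,\infty);L^2(\Omega))$. They increase with $y_0$, $w$ and $u$. Weak* convergence of the data implies weak convergence of the trajectories in $L^2((0,T)\times\Omega)$.

Let $\tau:=A^{-1}1$ be the torsion function and let $\tau_0:=\max\tau=\tau(x_0)$. Then
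$$
G1=\tau-S(t)\tau,\qquad \mathcal L1=1-S(t)1. \tag{2.3}
$$

A control or disturbance is *uniform* if it depends only on $t$. Let $W$ be the set of disturbances with $|w|\le1$. Let $W_{\rm uni}$ consist of its uniform members and, when $\Omega$ is a ball, let $W_{\rm rad}$ consist of its radial members. A *strategy* is a nonanticipative map $w\mapsto u$: disturbances that agree on $(0,T)$ give controls that agree on $(0,T)$.

**2.1. Definition.** Let $\mathcal W$ be one of these three classes.

- The *lower value* $\gamma_-(\mathcal W)$ is the infimum of those $r$ for which every $w\in\mathcal W$ admits an initial state and a control with $|y|\le r$ in $Q$.
- The *upper value* $\gamma_+(\mathcal W)$ is the infimum of those $r$ for which some strategy gives $|y|\le r$ in $Q$ for $y_0=0$ and all $w\in\mathcal W$.

Thus the lower value allows full knowledge of the future. Clearly $\gamma_-\le\gamma_+$, and the zero control gives $\gamma_+\le\tau_0$. No control fixed in advance does better, because the difference of its trajectories for $w\equiv1$ and $w\equiv-1$ tends to $2\tau$.

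**2.2. Lemma.** *If a trajectory satisfies $a\le y\le b$ in $Q$, then $a\le u\le b$ a.e. on $\Sigma$.*

**Proof.** Let the subscript $\varepsilon$ denote mollification in time with a nonnegative kernel supported in $(-\varepsilon,\varepsilon)$. For $t>\varepsilon$,
$$y_\varepsilon(t)-Du_\varepsilon(t)=A^{-1}(w_\varepsilon-\partial_ty_\varepsilon)(t).$$
The right-hand side is continuous on $\overline\Omega$ and vanishes on $\Gamma$. By Fatou's theorem, $Du_\varepsilon(t)$ has nontangential limits $u_\varepsilon(t)$ a.e. on $\Gamma$. Hence $a\le u_\varepsilon\le b$, and we let $\varepsilon\to0$. □

## 3 Lower Bounds and a Spectral Obstruction

We first test the constraints with constant disturbances.

**3.1. Proposition.** *Suppose that for each of $w\equiv c$ and $w\equiv d$ some initial state and control satisfy* (2.2). *Then*
$$
d\tau_0\le b-\max\{a,\mu\},\qquad -c\tau_0\le\min\{b,\nu\}-a. \tag{3.1}
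$$
*Moreover, $\gamma_-(W_{\rm uni})\ge\tau_0/2$.*

**Proof.** By Lemma 2.2, $u\ge\max\{a,\mu\}$. For $w\equiv d$, monotonicity and (2.3) give
$$b\ge\liminf_{t\to\infty}y(t,x_0)\ge d\tau_0+\max\{a,\mu\}.$$
The second inequality is symmetric. If $w\equiv1$ and $|y|\le r$, the same argument gives $r\ge\tau_0-r$. □

A single switch of the disturbance may force a larger bound. Let $\lambda_1$ be the first Dirichlet eigenvalue of $A$, with eigenfunction $e_1>0$.

**3.2. Theorem.** *If $\lambda_1\tau_0>2$, then $\gamma_-(W_{\rm uni})>\tau_0/2$.*

**Proof.** Suppose that $\gamma_-(W_{\rm uni})=r:=\tau_0/2$. Let $w_j$ equal $1$ before time $j$ and $-1$ afterwards. Choose corresponding trajectories with $|y_j|\le r_j$, where $r_j\to r$. Their controls satisfy $|u_j|\le r_j$. Shift time so that the switch occurs at $t=0$.

For $-j<t\le0$, the functions $z_j:=y_j-\tau+r_j$ are uniformly bounded solutions of the homogeneous equation with nonnegative boundary values. Hence $z_j(t)\ge S(t+j)z_j(-j)$, and the right-hand side tends to zero as $j\to\infty$. Also $z_j(0,x_0)\le2r_j-\tau_0\to0$.

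By interior estimates, a subsequence converges locally uniformly in $(-\infty,0]\times\Omega$ to a nonnegative solution vanishing at $(0,x_0)$. The strong maximum principle makes this limit zero. Thus $y_j(0)\to\tau-r$ in $L^2(\Omega)$.

For $t>0$, monotonicity and (2.3) give
$$
-r_j\le y_j(t,x_0)\le\big[S(t)y_j(0)-\tau+S(t)\tau+r_j(1-S(t)1)\big](x_0).
$$
In the limit, $[S(t)(\tau-r)](x_0)\ge0$. Multiplying by $e^{\lambda_1t}$ and letting $t\to\infty$, we obtain
$$0\le\int_\Omega(\tau-r)e_1\,dx=(\lambda_1^{-1}-r)\int_\Omega e_1\,dx.$$
Therefore $\lambda_1\tau_0\le2$. □

**3.3. Corollary.** *Let $\Omega$ be the unit ball and $A=-\Delta$, so that $\tau_0=1/(2N)$. Then $\gamma_-(W_{\rm uni})>\tau_0/2$ for every $N\ge5$. Furthermore, $\gamma_+(W_{\rm uni})/\tau_0\to1$ as $N\to\infty$.*

**Proof.** Put $n=N/2$ and let $j_1<j_2<\cdots$ be the positive zeros of $J_{n-1}$, so that $\lambda_1=j_1^2$. Rayleigh's formula [19, §15.51] reads
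$$
\sum_kj_k^{-8}=\frac{5n+6}{256\,n^4(n+1)^2(n+2)(n+3)}.
$$
Consequently,
$$(\lambda_1\tau_0)^4>\frac{(n+1)^2(n+2)(n+3)}{5n+6}.$$
The right-hand side increases with $n$ and equals $4851/296>16$ at $n=5/2$. Theorem 3.2 applies.

For the second assertion put $P(t):=[S(t)1](0)$, a nonincreasing function. If $y_0=0$, $w\equiv1$ and $|y|\le r$, then
$$r\ge y(t,0)\ge tP(t)-r(1-P(t)).$$
Thus $\gamma_+(W_{\rm uni})\ge tP(t)/(2-P(t))$. The function $P$ is the tail of a probability distribution with mean $\tau_0$ and second moment
$$2(A^{-1}\tau)(0)=\tau_0^2\,\frac{N+4}{N+2}.$$
Its variance is $2\tau_0^2/(N+2)$. By Chebyshev's inequality, $P((1-\varepsilon)\tau_0)\to1$ as $N\to\infty$ for each $\varepsilon\in(0,1)$. The assertion follows. □

## 4 Mass Balance Control in General Domains

In this section $N\ge2$. We choose the uniform control for which $\int_\Omega y\,dx=0$ at all times. To define it, put
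$$
H:=\{v\in L^2(\Omega)\mid\bar v=0\},\qquad V:=\{\varphi-\bar\varphi\mid\varphi\in H_0^1(\Omega)\},
$$
$$
\mathcal E(y,v):=\int_\Omega\sum a_{ij}\,\partial_iy\,\partial_jv\,dx.
$$
The space $V$ consists of the functions in $H\cap H^1(\Omega)$ with constant trace. It is dense in $H$, and $\mathcal E$ is coercive on it. Consider the problem
$$
\langle y_t,v\rangle+\mathcal E(y,v)=\int_\Omega w\,(v-v|_\Gamma)\,dx\quad\forall v\in V,\qquad y(0)=y_0\in H. \tag{4.1}
$$

By Lions' theorem [10, Ch. III], for every $T$ this problem has a unique solution $y\in C([0,T];H)\cap L^2(0,T;V)$ with $y_t\in L^2(0,T;V^*)$. The solution depends linearly and continuously on the data. The implicit Euler approximations with time-averaged right-hand sides converge to it weakly in $L^2(0,T;V)$ [15, Ch. 8].

Set $u(t):=y(t)|_\Gamma$. Testing with $v=e-\bar e$, where $e$ is a Dirichlet eigenfunction with eigenvalue $\lambda$, gives
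$$\frac d{dt}\int_\Omega ye\,dx+\lambda\int_\Omega(y-u)e\,dx=\int_\Omega we\,dx.$$
Hence $y$ is the mild solution with control $u$. By uniqueness, the map $w\mapsto u$ is nonanticipative.

We now construct an invariant set. Put $m:=|\Omega|$ and $C_N:=N\omega_N^{1/N}$, and define $q$ on $[0,m]$ by
$$
q(m/2)=0,\qquad q'(\sigma)=-\frac{\min\{\sigma,m-\sigma\}^{2/N-1}}{\beta_0C_N^2}.
$$
This function is odd about $m/2$ and decreases from $\Lambda$ to $-\Lambda$, where
$$
\Lambda:=\frac1{2N\beta_0}\Big(\frac m{2\omega_N}\Big)^{2/N}.
$$
Let
$$
\Phi_v(\theta):=\int_\Omega(v-\theta)^+dx,\qquad\Phi(\theta):=\int_0^m(q-\theta)^+d\sigma,
$$
$$
K:=\{v\in H\mid\Phi_v\le\Phi\text{ on }\mathbf R\}.
$$
The function $\Phi$ is $C^1$ on $\mathbf R$. At $\theta=q(\sigma)$ with $0<\sigma<m$, it satisfies $\Phi'=-\sigma$ and $\Phi''=1/|q'(\sigma)|$. For $v\in H$, the symmetry of $q$ gives
$$
(\Phi_{-v}-\Phi)(-\theta)=(\Phi_v-\Phi)(\theta). \tag{4.2}
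$$
Thus $K$ is closed, convex and symmetric, and it contains $0$. Since $\Phi(\Lambda)=0$, its elements satisfy $|v|\le\Lambda$.

**4.1. Lemma.** *Let $v\in K$, $|g|\le1$ and $\delta>0$. If $y\in V$ satisfies*
$$
\int_\Omega(y-v)\varphi\,dx+\delta\,\mathcal E(y,\varphi)=\delta\int_\Omega g\varphi\,dx\quad\forall\varphi\in H^1_0(\Omega), \tag{4.3}
$$
*then $y\in K$.*

**Proof.** The function $\Phi_y-\Phi$ tends to zero at $\pm\infty$. Suppose it has a positive maximum at $\theta$. By (4.2), after changing the signs of $y,v,g,\theta$ if necessary, we may assume that $\theta\ge y|_\Gamma$.

The one-sided derivatives at the maximum give
$$|\{y\ge\theta\}|\le-\Phi'(\theta)\le|\{y>\theta\}|.$$
Hence $E:=\{y>\theta\}$ has measure $\sigma=-\Phi'(\theta)$. If $\sigma=0$, then $\Phi_y(\theta)=0$. If $\sigma=m$, then $\Phi_y(\theta)=-\theta m\le\Phi(\theta)$. Both contradict the positivity of the maximum, so $0<\sigma<m$ and $\theta=q(\sigma)$.

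Let $\eta_\varepsilon(s):=2\varepsilon^{-2}(\theta+\varepsilon-s)$ on $(\theta,\theta+\varepsilon)$, and let $\eta_\varepsilon=0$ elsewhere. By maximality,
$$
\begin{aligned}
\int_\Omega\eta_\varepsilon(y)\,dx&=2\varepsilon^{-2}\big[\Phi_y(\theta+\varepsilon)-\Phi_y(\theta)+\varepsilon\sigma\big]\\
&\le2\varepsilon^{-2}\big[\Phi(\theta+\varepsilon)-\Phi(\theta)+\varepsilon\sigma\big]\longrightarrow\frac1{|q'(\sigma)|}.
\end{aligned}
$$
The functions $\varphi_\varepsilon:=\int_\theta^y\eta_\varepsilon(s)\,ds$ belong to $H_0^1(\Omega)$, take values in $[0,1]$, and converge pointwise to $1_E$. The isoperimetric inequality in its Sobolev form gives
$$
\int_\Omega\eta_\varepsilon(y)|\nabla y|\,dx=\|\nabla\varphi_\varepsilon\|_{L^1}\ge C_N\|\varphi_\varepsilon\|_{L^{N/(N-1)}}\longrightarrow C_N\sigma^{1-1/N}.
$$
Ellipticity and the Cauchy–Schwarz inequality now yield
$$
\liminf_{\varepsilon\to0}\mathcal E(y,\varphi_\varepsilon)\ge\beta_0C_N^2\sigma^{2-2/N}|q'(\sigma)|\ge\sigma.
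$$
The last step uses $N\ge2$. Passing to the limit in (4.3), we get $\int_E(y-v)\,dx\le0$. On the other hand,
$$\int_E(y-v)\,dx\ge\Phi_y(\theta)-\Phi_v(\theta)\ge\Phi_y(\theta)-\Phi(\theta)>0.$$
This contradiction proves the lemma. □

**4.2. Theorem.** *Let $N\ge2$, $y_0\in K$ and $w\in W$. Then the solution of* (4.1) *remains in $K$. In particular $|y|\le\Lambda$, $|u|\le\Lambda$, and*
$$
\gamma_+(W)\le\frac1{2N\beta_0}\Big(\frac{|\Omega|}{2\omega_N}\Big)^{2/N}.
$$

**Proof.** Each implicit Euler step for (4.1), tested with $\varphi-\bar\varphi$, has the form (4.3). By Lemma 4.1 the approximations take values in $K$. Since $K$ is closed and convex, the weak limit belongs to $K$ for almost every $t$, and by continuity for every $t$. The bound on $u$ follows by taking traces. □

The next two statements show in what sense the bound is sharp.

**4.3. Proposition.** *Let $A=-\Delta$, $N\ge2$ and $\alpha<1$. There are a domain satisfying* (H1) *and a disturbance $w\in W$ such that $\sup_Q|y|>\alpha\Lambda$ for every initial state and every uniform control.*

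**Proof.** Take a unit ball with closure in $\{x_1>0\}$ and centre $z$, and its mirror image in $\{x_1=0\}$, with centre $z'$. Join them by a thin symmetric tube to obtain a smooth domain $\Omega$. Let $w=\operatorname{sign}x_1$.

A uniform control contributes equally at $z$ and $z'$, so
$$y(t,z)-y(t,z')\to2(A^{-1}w)(z).$$
The odd function $A^{-1}w$ is the torsion function of $\Omega\cap\{x_1>0\}$ on that set. It is therefore at least $1/(2N)$ at $z$, and $\sup_Q|y|\ge1/(2N)$. As the tube shrinks, $\Lambda\to1/(2N)$. □

**4.4. Theorem.** *Let $N=2$ and $A=-\Delta$. Then $\gamma_+(W)\le|\Omega|/8\pi$, with equality if and only if $\Omega$ is a disc.*

**Proof.** Here $\Lambda=m/8\pi$ and $q(\sigma)=(m/2-\sigma)/4\pi$. In a disc $\Lambda=\tau_0/2$, so equality follows from Proposition 3.1.

Conversely, assume that $\gamma_+(W)=\Lambda$. The solutions of (4.1) with $y_0=0$ and $w\in W$ then come arbitrarily close to $\Lambda$ in modulus. Extend them by zero to negative times, shift time, and change signs if needed. This gives $K$-valued solutions $y_j$ on $[0,1]$, with disturbances $|w_j|\le1$, and points $x_j\in\Omega$ such that $y_j(1,x_j)\to\Lambda$.

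Passing to a subsequence, we may assume that $x_j\to\hat x\in\overline\Omega$, that $w_j\to w$ weakly*, and that $y_j(0)$ converges weakly. Then $y_j(s)\to y(s)$ weakly in $H$ for every $s$, where $y$ is a $K$-valued solution of (4.1).

*Step 1: point evaluations.* Let $R(t)$ be the self-adjoint semigroup defined by (4.1) with $w=0$. Its generator is $\Delta$ on
$$\mathcal D:=\Big\{v\in V\cap H^2(\Omega)\ \Big|\ \int_\Omega\Delta v\,dx=0\Big\},$$
and it has compact resolvent. For $t>0$, the operator $R(t)$ is bounded from $H$ into $H^2(\Omega)\subset C^{1/2}(\overline\Omega)$. Hence
$$[R(t)v](x)=\int_\Omega v\,k_{t,x},$$
where $k_{t,x}\in H$ depends continuously on $x\in\overline\Omega$.

The function $k_{t,x}=R(t/2)k_{t/2,x}$ is bounded. It is real analytic in $\Omega$, being a time slice of a solution of the heat equation.

It is also nonzero. Otherwise all eigenfunctions of the generator would vanish at $x$, and so would all elements of $\mathcal D$. But $\mathcal D$ contains $\varphi-\bar\varphi$ for every $\varphi\in C_0^\infty(\Omega)$. Since $k_{t,x}$ has mean zero, it is nonconstant, and its level sets have measure zero.

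*Step 2: $y(s)$ is equimeasurable with $q$.* Fix $s\in(0,1)$ and $v\in K$. Restart (4.1) from $v$ at time $s$, with disturbance $w_j$. Theorem 4.2 gives
$$y_j(1)+R(1-s)(v-y_j(s))\le\Lambda.$$
Evaluate this at $x_j$ and pass to the limit. It follows that $y(s)$ maximizes $\int_\Omega vk$ over $v\in K$, where $k:=k_{1-s,\hat x}$.

We identify the maximizer by a standard rearrangement argument; cf. [4]. The function $v^*(x):=q(|\{k>k(x)\}|)$ is equimeasurable with $q$, so it belongs to $K$. For $v\in K$ and measurable $E\subset\Omega$, taking $\theta=q(|E|)$ gives
$$\int_Ev\le\Phi(\theta)+\theta|E|=\int_0^{|E|}q.$$
In particular, $\int_{\{k>r\}}(v^*-y(s))\ge0$ for every $r$. The integral of this continuous function of $r$ equals $\int_\Omega(v^*-y(s))k\le0$, so the function vanishes identically.

Thus $v^*-y(s)$ is orthogonal to every bounded Borel function of $k$, including $v^*$. In the norm of $H$ this gives
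$$\|y(s)\|^2=\|v^*\|^2+\|y(s)-v^*\|^2.$$
For $v\in K$ we have $\int_{-\Lambda}^\Lambda\Phi_v\,d\theta=\frac12(\|v\|^2+m\Lambda^2)$, whence $\|v\|\le\|v^*\|$. Therefore $y(s)=v^*$.

*Step 3: equality in the isoperimetric inequality.* By Step 2, $\|y(s)\|$ is constant. Testing (4.1) with $y(s)$ gives, for almost every $s$,
$$
\int_\Omega|\nabla y|^2dx=\int_\Omega w(y-u)\,dx\le\int_\Omega|y-u|\,dx. \tag{4.4}
$$
Fix such an $s$. Put $E_\theta=\{y>\theta\}$ for $\theta>u$ and $E_\theta=\{y<\theta\}$ for $\theta<u$.

The values of $y(s)$ are distributed on $(-\Lambda,\Lambda)$ with constant density $4\pi$. Apply the coarea formula to $y-u$ extended by zero, and the Cauchy–Schwarz inequality between neighbouring levels. With perimeters taken in $\mathbf R^2$, we obtain
$$
\int_\Omega|\nabla y|^2dx\ge\frac1{4\pi}\int_{-\Lambda}^\Lambda\operatorname{Per}(E_\theta)^2d\theta\ge\int_{-\Lambda}^\Lambda|E_\theta|\,d\theta=\int_\Omega|y-u|\,dx.
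$$
By (4.4), almost every $E_\theta$ gives equality in the isoperimetric inequality and is a disc up to a null set. Taking monotone unions, each of $\{y>u\}$ and $\{y<u\}$ is a disc or empty, up to a null set. These two disjoint sets fill $\Omega$ up to a null set. By (H1), $\Omega$ is a single disc. □

## 5 Optimal Strategies for Intervals and Balls

Now let $\Omega$ be the unit ball and $A=-\Delta$. The function
$$y^*:=\tau-\frac{\tau_0}2=\frac1{2N}\Big(\frac12-|x|^2\Big)$$
is the steady state for $w\equiv1$ and $u\equiv-\tau_0/2$. For use in Section 6 we allow its multiples as initial states.

**5.1. Definition.** Let $U$ be a linear strategy with uniform controls, defined on all bounded disturbances or on all bounded radial ones. We call $U$ *halving* if, for all $|\kappa|\le1$ and all such disturbances with $|w|\le1$, the trajectory with
$$y_0=\kappa y^*,\qquad u=-\kappa\tau_0/2+U[w-\kappa]$$
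satisfies $|y|\le\tau_0/2$.

**5.2. Proposition.** *For $N=1$ and $N=2$ there are halving strategies on all bounded disturbances. They are given by $u(t)=-y(t,0)$ and by $\int_\Omega y\,dx=0$, respectively.*

**Proof.** If $N=2$, then $y^*=q(\pi|x|^2)$ is a stationary solution of (4.1) with $w\equiv1$. Since $\kappa y^*\in K$, linearity and Theorem 4.2 give the claim.

Let $N=1$. Define $U[w]$ as the solution $u$ of
$$u(t)+(\mathcal Lu)(t,0)=-(Gw)(t,0).$$
This is a Volterra equation of the second kind with continuous kernel, so it defines a linear strategy. Since $y^*(\pm1)=-y^*(0)$, the trajectory in Definition 5.1 satisfies $y(t,\pm1)=-y(t,0)$.

Let $e$ be the even part of $y$. On $[0,1]$, the function $e(t,x)+e(t,1-x)$ has zero boundary values, a source bounded by $2$, and initial value $\kappa x(1-x)$. Its modulus is therefore at most $x(1-x)$. Hence
$$|e(t,\pm\tfrac12)|\le\tfrac18=y^*(\tfrac12).$$
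Comparison with $\pm y^*$ on $[-\frac12,\frac12]$ gives $|y(t,0)|\le\frac14$.

On $[0,1]$ write $y=y_1+y_2$, where $y_1$ has source $w$, zero boundary values and initial value $\kappa x(1-x)/2$. Then $|y_1|\le x(1-x)/2$.

The function $y_2$ has no source, initial value $\kappa(1-2x)/4$, and opposite boundary values of modulus at most $\frac14$. It is odd about $\frac12$, so comparison on each half of $[0,1]$ gives $|y_2|\le|1-2x|/4$. Therefore
$$|y|\le\tfrac12x(1-x)+\tfrac14|1-2x|\le\tfrac14=\tau_0/2.$$
The same argument applies on $[-1,0]$. □

For $N=3,4$ put $n=N/2$ and $\rho(x):=(1-|x|^2)^{n-1}$. We use the uniform control determined by
$$
\int_\Omega\rho(x)\,y(t,x)\,dx=0\quad\forall t\ge0. \tag{5.1}
$$
For a radial trajectory write $2Ny(t,x)=Y(4t,|x|^2)$, and set
$$L:=s\,\partial_s^2+n\,\partial_s,\qquad f(s):=(s(1-s))^{n-1}.$$
If $|w|\le1$, then (2.1) and (5.1) give
$$
|Y_t-LY|\le n,\qquad\int_0^1fY\,ds=0. \tag{5.2}
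$$
The profile $y^*$ becomes $\frac12-s$. It satisfies (5.1) because $f$ is symmetric about $\frac12$.

The restriction on the dimension enters through the next lemma.

**5.3. Lemma.** *Let $1<n\le2$, $0\le\xi<\zeta<1$ and $Z\in C^2[\xi,1]$. Suppose that $I(s):=\int_\xi^sfZ$ attains a positive maximum over $[\xi,1]$ at $s=\zeta$. Then*
$$
\int_\xi^\zeta f\,LZ\,ds<-\xi f(\xi)\Big(Z'(\xi)+\frac{n-1}{1-\xi}Z(\xi)\Big).
$$

**Proof.** Put $h:=nf-(sf)'=(n-1)sf/(1-s)$. Then
$$
f\,LZ=(sfZ'+hZ)'-pfZ, \tag{5.3}
$$
where
$$
p:=\frac{h'}f=(n-1)\Big(\frac n{1-s}+\frac{(2-n)s}{(1-s)^2}\Big).
$$
For $1<n\le2$, the function $p$ is positive and increasing on $[0,1)$. Hence
$$
\int_\xi^\zeta pfZ\,ds=p(\xi)I(\zeta)+\int_\xi^\zeta p'(s)\big(I(\zeta)-I(s)\big)\,ds>0.
$$
Maximality gives $Z(\zeta)=0$ and $Z'(\zeta)\le0$. Integrating (5.3) over $(\xi,\zeta)$ proves the claim. □

**5.4. Lemma.** *Let $1<n\le2$ and $|\kappa|\le1$. If $Y$ is smooth on $[0,T]\times[0,1]$, satisfies* (5.2), *and has initial value $\kappa(\frac12-s)$, then $|Y|\le\frac12$.*

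**Proof.** Define
$$
M(t,\zeta):=\int_0^\zeta fY\,ds,\qquad M^*(\zeta):=\int_0^\zeta f(s)\big(\tfrac12-s\big)\,ds=\frac{\zeta^n(1-\zeta)^n}{2n}.
$$

*Step 1: $|M|\le M^*$.* The difference $M-M^*$ is nonpositive at $t=0$ and vanishes at $\zeta=0,1$. Suppose it has a positive maximum at $(t,\zeta)$. Apply Lemma 5.3 with $\xi=0$ and $Z(s)=Y(t,s)-(\frac12-s)$. Since $LZ=LY+n\ge Y_t$, we get
$$0\le M_t(t,\zeta)\le\int_0^\zeta f\,LZ\,ds<0.$$
This contradiction gives $M\le M^*$. The same argument applies to $-Y$.

*Step 2: a two-point estimate.* For $0\le\xi\le\zeta\le1$ put
$$
\Psi(\xi,\zeta):=M^*(\xi)+M^*(\zeta)-\frac1n\xi^n(1-\zeta)^n,
$$
$$
J(t,\xi,\zeta):=M(t,\zeta)-M(t,\xi)-\Psi(\xi,\zeta).
$$
We claim that $J\le0$. It vanishes when $\xi=\zeta$, and by Step 1 it is nonpositive when $\xi=0$ or $\zeta=1$. The inequality
$$\tfrac1n\xi^n(1-\zeta)^n\le2\min\{M^*(\xi),M^*(\zeta)\}$$
gives $\Psi\ge|M^*(\zeta)-M^*(\xi)|$, so $J\le0$ at $t=0$. A positive maximum must therefore have $t>0$ and $0<\xi<\zeta<1$. Suppose there is one.

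Direct differentiation gives $\Psi_\zeta=f(\zeta)P_2$ and $\Psi_\xi=-f(\xi)P_1$, where
$$
P_2(\xi,\zeta)=\tfrac12-\zeta+\xi^n\zeta^{1-n},\qquad P_1(\xi,\zeta)=\xi-\tfrac12+(1-\zeta)^n(1-\xi)^{1-n}.
$$
The conditions $J_\xi=0$ and $J_{\xi\xi}\le0$ imply
$$
Y(t,\xi)=P_1\ge\xi-\tfrac12,\qquad Y_s(t,\xi)\ge\partial_\xi P_1\ge1.
$$
Put $Z(s):=Y(t,s)-P_2(\xi,s)$. Since $P_2(\xi,\xi)=\frac12$ and $\partial_\zeta P_2(\xi,\xi)=-n$, we have
$$Z(\xi)\ge-(1-\xi),\qquad Z'(\xi)\ge n+1.$$
Moreover $\int_\xi^sfZ=J(t,\xi,s)$, and $LZ=LY+n$ because $L(s^{1-n})=0$. Lemma 5.3 yields
$$
0\le J_t\le\int_\xi^\zeta f\,LZ\,ds<-\xi f(\xi)\big((n+1)-(n-1)\big)<0.
$$
This contradiction proves the claim.

*Step 3: the pointwise bound.* We have shown that
$$\int_\xi^\zeta f(s)\big(Y(t,s)-P_2(\xi,s)\big)\,ds\le0.$$
For $0<\xi<1$, divide by $\zeta-\xi$ and let $\zeta\downarrow\xi$. This gives $Y(t,\xi)\le P_2(\xi,\xi)=\frac12$. Continuity and the same estimate for $-Y$ finish the proof. □

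It remains to show that (5.1) determines a control for every bounded radial disturbance.

**5.5. Theorem.** *For $N=3$ and $N=4$, condition* (5.1) *defines a halving strategy on bounded radial disturbances.*

**Proof.** *Uniqueness.* For a uniform control $u$,
$$\int_\Omega\rho\,(\mathcal Lu)(t)\,dx=\int_0^tk(t-s)u(s)\,ds,\qquad k(t):=-\frac d{dt}\int_\Omega\rho\,S(t)1\,dx.$$
The kernel $k$ is nonnegative and integrable, and $\int_0^\varepsilon k>0$ for every $\varepsilon>0$. For such a kernel, Titchmarsh's convolution theorem [17] says that $k*u=0$ on $(0,T)$ implies $u=0$ a.e. on $(0,T)$. Thus, for given $y_0$ and $w$, at most one uniform control satisfies (5.1) on $(0,T)$.

*Smooth data.* Let $y_0=\kappa y^*$ with $|\kappa|\le1$, and let $w\in W_{\rm rad}$ satisfy $w-\kappa\in C_0^\infty(Q)$. We seek $u=-\kappa\tau_0/2+v$. The trajectory is then
$$y=\kappa y^*+G(w-\kappa)+\mathcal Lv.$$
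The function $F(t):=\int_\Omega\rho\,G(w-\kappa)\,dx$ is smooth, vanishes near $t=0$, and decays exponentially with all its derivatives. Its Laplace transform $\hat F(z)$ therefore decreases faster than any power in $\operatorname{Re}z\ge0$.

Let
$$
\phi_n(z):=\sum_{i\ge0}\frac{(z/4)^i}{i!\,(n)_i},
$$
where $(n)_i$ is the rising factorial. This is a constant multiple of $z^{(1-n)/2}I_{n-1}(\sqrt z)$. The transform of $\mathcal Lv$ is $\hat v(z)\phi_n(z|x|^2)/\phi_n(z)$. Termwise use of the beta integral gives
$$\int_\Omega\rho\,\phi_n(z|x|^2)\,dx=\phi_{2n}(z)\int_\Omega\rho\,dx.$$
Hence (5.1) holds if
$$
\hat v(z)=-\frac{\phi_n(z)}{\phi_{2n}(z)}\,\frac{\hat F(z)}{\int_\Omega\rho\,dx}.
$$

The zeros of $\phi_{2n}$ are real and negative. The asymptotics of the modified Bessel functions give $\phi_n/\phi_{2n}=O(|z|^{n/2})$ as $|z|\to\infty$ in $\operatorname{Re}z\ge0$; see [19, §§7.23, 15.25]. Thus $\hat v$ is holomorphic and rapidly decreasing in that half-plane. Its inverse transform $v$ is smooth, bounded and zero for $t\le0$.

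The resulting trajectory is radial and smooth on $[0,\infty)\times\overline\Omega$, so it is a smooth function of $(t,|x|^2)$. Lemma 5.4 gives $|y|\le\tau_0/2$ and $|u|\le\tau_0/2$.

*General data.* Given $w\in W_{\rm rad}$, mollification and cutoff provide $w_j\in W_{\rm rad}$ with $w_j-\kappa\in C_0^\infty(Q)$ and $w_j\to w$ a.e. A subsequence of the corresponding controls converges weakly*. Both (5.1) and the bound $|y|\le\tau_0/2$ pass to the limit.

Taking $\kappa=0$ and rescaling defines $U[w]$ for every bounded radial $w$. Uniqueness shows that $U$ is linear and nonanticipative. It also shows that the control constructed for general $\kappa$ equals $-\kappa\tau_0/2+U[w-\kappa]$. □

## 6 Necessary and Sufficient Conditions for Feasibility

We return to the constraints (2.2). When a halving strategy exists, the necessary conditions (3.1) are also sufficient.

**6.1. Theorem.** *Let $\Omega$ be the unit ball, $A=-\Delta$ and $N\le4$. Consider all disturbances if $N\le2$, and radial disturbances if $N=3,4$. The following are equivalent:*

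(i) *For each of $w\equiv c$ and $w\equiv d$, some initial state and control satisfy* (2.2).

(ii) $d\le2N(b-\max\{a,\mu\})$ *and* $-c\le2N(\min\{b,\nu\}-a)$.

(iii) *There are a constant initial state and an affine strategy with uniform controls such that* (2.2) *holds for every disturbance under consideration with values in $[c,d]$.*

**Proof.** Clearly (iii) implies (i), and Proposition 3.1 shows that (i) implies (ii).

Assume (ii). Put $r:=\tau_0/2$, $a':=\max\{a,\mu\}$, $b':=\min\{b,\nu\}$, and
$$u_d:=\min\{b',b-d\tau_0\},\qquad u_c:=\max\{a',a-c\tau_0\}.$$
By (ii), both numbers lie in $[a',b']$. If $u_c\le u_d$, take $y_0=u_c$ and $u\equiv u_c$. Then
$$a\le u_c+c\tau_0\le y\le u_d+d\tau_0\le b.$$

Suppose that $u_c>u_d$. Then $u_c=a-c\tau_0$ and $u_d=b-d\tau_0$. Condition (ii) gives $b-a\ge\max\{d,-c\}\tau_0\ge(d-c)r$. Hence
$$0<u_c-u_d=2(d-c)r-(b-a)\le(d-c)r.$$
Write $u_c-u_d=\alpha(d-c)r$ with $0<\alpha\le1$, and set
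$$u_0:=u_d+\alpha dr=u_c+\alpha cr.$$
Let $U$ be the halving strategy of Section 5. We take $y_0=u_0$ and $u=u_0+\alpha U[w]$. With $z:=Gw+\mathcal LU[w]$, the trajectory is
$$y=u_0+(1-\alpha)Gw+\alpha z.$$

Put $w_0:=(c+d)/2$ and $\ell:=(d-c)/2$. Apply Definition 5.1 and Lemma 2.2 to the disturbance $(w-w_0)/\ell$, with $\kappa=-w_0/\ell\in[-1,1]$. By linearity,
$$|z-w_0y^*|\le\ell r,\qquad-dr\le U[w]\le-cr.$$
The second estimate gives $u_d\le u\le u_c$, so the control constraint holds. The first, together with $c\tau\le Gw\le d\tau$, gives
$$
\begin{aligned}
y&\le u_0+(1-\alpha)d\tau+\alpha\big(w_0(\tau-r)+\ell r\big),\\
y&\ge u_0+(1-\alpha)c\tau+\alpha\big(w_0(\tau-r)-\ell r\big).
\end{aligned}
$$
Both bounds are affine in $\tau\in[0,2r]$. At the endpoints, the upper bound equals $u_c$ and $b$, and the lower bound equals $u_d$ and $a$. Thus $a\le y\le b$. □

The final theorem collects the values obtained for the ball.

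**6.2. Theorem.** *For the heat equation in the unit ball of $\mathbf R^N$:*

(i) *If $N\le2$, then $\gamma_-(W)=\gamma_+(W)=1/(4N)$.*

(ii) *If $N\le4$, then $\gamma_-(\mathcal W)=\gamma_+(\mathcal W)=1/(4N)$ for $\mathcal W=W_{\rm rad}$ and for $\mathcal W=W_{\rm uni}$.*

(iii) *If $N\ge5$, then both values exceed $1/(4N)$ for each of the three classes. The conditions* (3.1) *are then not sufficient, even for uniform disturbances known in advance.*

**Proof.** Parts (i) and (ii) follow from Propositions 3.1 and 5.2 and Theorem 5.5, with $\kappa=0$. The first assertion of (iii) follows from Corollary 3.3. For the second, take $d=-c=1$ and $b=-a=\nu=-\mu=1/(4N)$. Then (3.1) holds, but $\gamma_-(W_{\rm uni})>b$. □

**6.3. Remark.** For arbitrary disturbances in the ball with $N=3,4$, we have proved only
$$\tfrac12\tau_0\le\gamma_-(W)\le\gamma_+(W)\le2^{-2/N}\tau_0.$$
We do not know whether controls that vary along the boundary attain the lower bound in these dimensions. The exact values for $N\ge5$ are also not determined here.

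## REFERENCES

1. Andrews B, Clutterbuck J (2009) Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. J Differential Equations 246: 4268–4283

2. Bandle C (1976) On symmetrizations in parabolic equations. J Analyse Math 30: 98–112

3. Bramanti M (1991) Symmetrization in parabolic Neumann problems. Appl Anal 40: 21–39

4. Burton GR (1987) Rearrangements of functions, maximization of convex functionals, and vortex rings. Math Ann 276: 225–253

5. Cannon JR, Lin Y, Matheson AL (1993) The solution of the diffusion equation in two space variables subject to the specification of mass. Appl Anal 50: 1–19

6. Dahleh MA, Pearson JB (1987) $L^1$-optimal compensators for continuous-time systems. IEEE Trans Automat Control 32: 889–895

7. Guidotti P, Merino S (1997) Hopf bifurcation in a scalar reaction diffusion equation. J Differential Equations 140: 209–222

8. Karafyllis I, Krstic M (2017) ISS in different norms for 1-D parabolic PDEs with boundary disturbances. SIAM J Control Optim 55: 1716–1751

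9. Khavinson D (1987) On uniform approximation by harmonic functions. Michigan Math J 34: 465–473

10. Lions JL (1971) Optimal Control of Systems Governed by Partial Differential Equations. Springer-Verlag, Berlin

11. Mordukhovich BS (2011) Optimal control and feedback design of state-constrained parabolic systems in uncertainty conditions. Appl Anal 90: 1075–1109

12. Mordukhovich BS, Shvartsman I (2003) Optimization and feedback control of constrained parabolic systems under uncertain perturbations. Mathematics Research Report 2003.12, Wayne State University

13. Mordukhovich BS, Zhang K (1995) Minimax control of constrained parabolic systems. Working Paper WP-95-70, IIASA, Laxenburg. Journal version: Appl Math Optim 36 (1997): 323–360

14. Parini E, Ruf B, Tarsi C (2015) Higher-order functional inequalities related to the clamped 1-biharmonic operator. Ann Mat Pura Appl 194: 1835–1858

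15. Roubíček T (2013) Nonlinear Partial Differential Equations with Applications, 2nd edition. Birkhäuser, Basel

16. Talenti G (1976) Elliptic equations and rearrangements. Ann Scuola Norm Sup Pisa Cl Sci (4) 3: 697–718

17. Titchmarsh EC (1926) The zeros of certain integral functions. Proc London Math Soc (2) 25: 283–302

18. Vázquez JL (1982) Symétrisation pour $u_t=\Delta\varphi(u)$ et applications. C R Acad Sci Paris Sér I Math 295: 71–74

19. Watson GN (1944) A Treatise on the Theory of Bessel Functions, 2nd edition. Cambridge University Press, Cambridge
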